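# Solving Positive Multi-linear Programs with Logarithmically Many Linear Programs of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximizing a product of $p$ nonnegative affine functions over a polytope, where the optimal value is positive. Charkhgard, Savelsbergh and Talebian reach a fixed relative gap $\epsilon$ with $O(p^3)$ linear programs (LPs). We give a polynomial-time algorithm that solves $O(\log(p/\epsilon)+\log\log 2R)$ LPs, each of which adds only $O(p)$ variables, constraints and nonzeros to the original constraints. Here $R$ is a scaling parameter whose logarithm is polynomial in the input size. Additions of size $O(pt)$ divide the number of LPs by $t$, down to a constant.

For algorithms that see the feasible set only through LPs in the payoff space, this trade-off is optimal up to a constant factor on the instances with $p\ge4$ and $R\le 2^{p/\epsilon}$. Deterministic algorithms of this kind that add at most $p/2$ inequalities need $\Omega(p\log(1/\epsilon)/\log p)$ LPs when $p\ge10$ and $\epsilon\le p^{-16}$.

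**Keywords:** Nash bargaining, multi-linear objective function, linear programming, extended formulations, oracle complexity

## 1 Introduction

The subject of this paper is the problem

$$
\max\ \prod_{i=1}^p y_i\qquad\text{s.t.}\quad y=Dx+d,\quad Ax\le b,\quad x,y\ge0,
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $p\ge2$, and the data are rational. Following Charkhgard, Savelsbergh and Talebian [4], we call it a *positive multi-linear program with affine constraints* (PMP-A). We write $\mathcal Y$ for the set of feasible vectors $y$ in the *payoff space*. As in [4], the feasible set is assumed to be bounded and the optimal value positive. The unique optimal point $y^*$ need not be rational.

For $0<\epsilon\le1/2$, a point $y\in\mathcal Y$ is *$\epsilon$-optimal* if $\prod_i y_i\ge(1-\epsilon)\prod_i y_i^*$. We measure the scaling of an instance by

$$
R:=\frac{U}{p\sigma}\ge1,\qquad\text{where}\quad U:=\max_{y\in\mathcal Y}\sum_i y_i,\quad \sigma:=\max_{y\in\mathcal Y}\min_i y_i .
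$$

Both $U$ and $\sigma$ are values of LPs, so $\log R$ is polynomial in the input size.

Interior point methods approximate a PMP-A in polynomial time. The question raised in [4], and by Vazirani [15] for $p=2$, is how well one can do with an LP solver. The main theorem of [4] and its corollaries give $O(p^3)$ LPs for a fixed gap, suppressing a logarithmic factor that depends on the instance.

General techniques improve on this in two ways.

- *Many small LPs.* Cutting plane methods [10, 14], applied to the dual problem, only optimize linear functions over $\mathcal Y$. They use $O(p)$ LPs times a logarithm of the accuracy and the conditioning. Halbey, Welzel and Pokutta [6] give recent bounds for general convex objectives, also polynomial in the dimension.
- *One larger LP.* The geometric mean can be modeled by second-order cones [2], and these can be replaced by the polyhedral approximations of Ben-Tal and Nemirovski [3]. After $p$ LPs that rescale the payoffs, one LP with $O(p\log(p/\epsilon))$ added constraints suffices.

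There are also polynomial LP-based methods for general separable convex objectives, by Hochbaum and Shanthikumar [7] for matrices with small subdeterminants and by Chubanov [5] without that restriction.

Our main contribution is an algorithm whose LPs are both few and small. For every integer $t\ge1$, it finds an $\epsilon$-optimal point with

$$
O\Big(1+\frac{\log(p/\epsilon)+\log\log 2R}{t}\Big)
$$

LPs, each adding $O(pt)$ variables, constraints and nonzeros (Theorem 8). For $t=1$, the LPs have the size of the original problem up to a constant factor. To our knowledge, this is the first bound logarithmic in $p$ for LPs of that size.

We also prove lower bounds for algorithms that access $\mathcal Y$ only through LPs in the payoff space, as the algorithm of [4] and ours do. Suppose each LP may add $s$ inequalities, and consider the instances with $R\le2^{p/\epsilon}$.

- If $p\ge4$ and $s\ge Cp$ for a suitable constant $C$, the number of LPs required is $\Theta(1+(p/s)\log(p/\epsilon))$, even with randomization (Corollary 14).
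- If $p\ge10$, $s\le p/2$ and $\epsilon\le p^{-16}$, deterministic algorithms require $\Omega(p\log(1/\epsilon)/\log p)$ LPs (Corollary 17).

Several ingredients come from earlier work. The folding construction and the binary tree with level-dependent accuracy are due to Ben-Tal and Nemirovski [3]; see also Kaibel and Pashkovich [8] on reflections and Kocuk [9] on rational coefficients. One of our constraints is a McCormick inequality [11]. Reaching high accuracy through crude solutions of residual problems is the idea of iterative refinement, as in [1]. The lower bounds use nested instances and resisting oracles in the manner of Nemirovski and Yudin [13]. Meyer [12] gave an early method based on repeated small piecewise linear models.

The new algorithmic step is an LP of added size $O(pt)$ that reduces a suitable error measure by a factor $2^t$, whatever the dimension. The new step in the matching lower bound is a count of how much one LP of a given size can reveal.

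Section 2 recalls the game-theoretic settings. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Positive Multi-linear Programs in Game Theory

Three sources of PMP-As are described in [4]: bargaining problems, linear Fisher markets, and Kelly capacity allocation markets. With equal bargaining powers or budgets, $p$ is the number of agents. An agent with integer weight $m_i$ is represented by $m_i$ equal factors, and then $p=\sum_i m_i$.

In the two markets, the *ideal point* $z^u$, with $z_i^u:=\max_{y\in\mathcal Y}y_i$, is available without a general LP solver. Its components are the utilities of receiving all goods in a Fisher market, and maximum flow values in a Kelly market. Corollary 10 shows that knowing $z^u$ removes the dependence on $R$.

## 3 An Algorithm with Logarithmically Many Linear Programs

We begin with notation. Products and quotients of vectors are componentwise, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

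A polyhedron has *size* $k$ if it is the projection of a rational system with at most $k$ variables, constraints and nonzeros. The size of a concave piecewise linear function is that of its hypograph. In this section $p$ is a power of two. This is arranged by appending factors with the constant value $\sigma$, which does not increase $R$.

A vector $z$ is *attainable* if $0<z\le y$ for some $y\in\mathcal Y$. For such $z$, let

$$
\Gamma(z):=\sum_i\ln\frac{y_i^*}{z_i},\qquad
\Phi(z):=\sum_i\frac{y_i^*}{z_i}-p,\qquad
\rho(z):=1+\frac{\Phi(z)}p .
$$

For $r>0$, let $\omega(r):=r-1-\ln r\ge0$ and $\chi(r):=\omega(r)+\omega(1/r)=(r-1)^2/r$.

**Proposition 1.** *Let $z$ be attainable and $r=y^*/z$. Then*

$$
\sum_i\omega(1/r_i)\le\Gamma(z),\qquad
\Phi(z)=\Gamma(z)+\sum_i\omega(r_i),\qquad
\sum_i\chi(r_i)\le\Phi(z).
$$

*In particular, $0\le\Gamma(z)\le\Phi(z)$.*

**Proof.** The first-order optimality condition at $y^*$ gives $\sum_i z_i/y_i^*\le p$, which is the first inequality. The identity follows from the definitions. Together they give the last inequality. $\square$

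**Corollary 2.** *If $y$ is $\epsilon$-optimal, then $\sum_i(y_i/y_i^*-1)^2\le16\epsilon$.*

**Proof.** We have $\sum_i\omega(y_i/y_i^*)\le-\ln(1-\epsilon)\le2\epsilon\le1$. Hence every ratio is at most 4, and $\omega(r)\ge(r-1)^2/8$ on $(0,4]$. $\square$

The next three propositions supply the polyhedral models. The first applies the folding idea of [3] to a hyperbola.

**Proposition 3.** *Let $1<q\le K$ be rational. There is a finite set $\mathcal M$ of positive rationals such that*

$$
M(u,v):=\min_{\mu\in\mathcal M}\tfrac12(u/\mu+\mu v)
$$

*has size $O(1+\log(\ln K/\ln q))$ and has the following property. If $u,v>0$ and $1/K\le\sqrt{u/v}\le K$, then $\sqrt{uv}\le M(u,v)\le q\sqrt{uv}$, and for every minimizing $\mu$ both $u/\mu$ and $\mu v$ lie in $[q^{-2}M(u,v),\,q^2M(u,v)]$.*

**Proof.** Put $\Lambda_0=1$, $\lambda_1=q$ and $\Lambda_j=\lambda_1\cdots\lambda_j$. For $j\ge2$, obtain $\lambda_j$ by rounding $\Lambda_{j-1}$ up to a multiple of $\min\{1,q-1\}$. Then $\Lambda_{j-1}\le\lambda_j\le q\Lambda_{j-1}$ for all $j\ge1$. Stop at the first $J$ with $\Lambda_J\ge K$. Since $\Lambda_j\ge q^{2^{j-1}}$, we have $J=O(1+\log(\ln K/\ln q))$.

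Let $\mathcal M_j:=\{\lambda_1^{\pm1}\cdots\lambda_j^{\pm1}\}$, with $\mathcal M_0=\{1\}$, and let $M_j$ be the corresponding function. Take $\mathcal M=\mathcal M_J$. We claim that

$$
M_j(u,v)=\max\{M_{j-1}(u'/\lambda_j,\lambda_jv'):\ u'+v'=u+v,\ v'\le u,\ v'\le v\}.
$$

The expression being maximized is the minimum of $\frac12(u'/\mu+\mu v')$ over $\mu\in\lambda_j\mathcal M_{j-1}$. All these $\mu$ are at least 1, so the maximum is attained at $v'=\min\{u,v\}$. There, the term for $\mu$ is the smaller of the terms for $\mu$ and $1/\mu$ at $(u,v)$. This proves the claim, and with it the size bound.

Next, every $\kappa\in[1/\Lambda_j,\Lambda_j]$ is within a factor $q$ of an element of $\mathcal M_j$. By symmetry, let $\kappa\ge1$. If $\kappa\ge\lambda_j/\Lambda_{j-1}$, apply induction to $\kappa/\lambda_j$. Otherwise use the element $\lambda_j/\Lambda_{j-1}\in[1,q]$.

Finally, for $\kappa=\sqrt{u/v}$ we have $\frac12(u/\mu+\mu v)=\sqrt{uv}\cosh\ln(\kappa/\mu)$. Every minimizer therefore has $\kappa/\mu\in[1/q,q]$, which gives the stated bounds. $\square$

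**Proposition 4.** *Let $1<q\le K$ be rational. There is a function $T$ of size $O(p+p\log(\ln K/\ln q))$ that is the minimum of finitely many linear functions $a\mapsto\frac1p\sum_iw_ia_i$ with $w>0$, and has the following property. If $a\in[1/K,K]^p$ and $w$ attains the minimum at $a$, then*

$$
q^{-1}\le\frac{w_ia_i}{(a_1\cdots a_p)^{1/p}}\le q\qquad\text{for all }i. \tag{1}
$$

**Proof.** Place $a_1,\dots,a_p$ at the leaves of a complete binary tree. For each height $l\ge1$, choose a rational $q_l\in[q^{2^{-l-3}},q^{2^{-l-2}}]$, so that $\prod_lq_l^4\le q$. A node at height $l$ applies the function of Proposition 3, with parameters $(q_l,K^2)$, to the values of its children. Let $T(a)$ be the value at the root.

The node functions are increasing, so their hypographs compose. The total size is $\sum_l p2^{-l}\,O(l+\log(\ln K/\ln q))$, as required.

A choice of $\mu$ at every node gives a linear function $\frac1p\sum_iw_ia_i$ with $\prod_iw_i=1$, and $T$ is the minimum of these functions. As all coefficients are positive, a choice attains the minimum only if it is minimizing at every node.

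For $a\in[1/K,K]^p$, induction shows that the values at height $l$ lie in $[1/K,\,q_1\cdots q_lK]$. Thus Proposition 3 applies at every node. Multiplying its bounds along the path from leaf $i$ to the root gives $w_ia_i/T(a)\in[q^{-1/2},q^{1/2}]$. Taking the geometric mean over $i$ places $(\prod_ia_i)^{1/p}/T(a)$ in the same interval, and (1) follows. $\square$

The following is a form of the main result of [3]. We include a proof with rational coefficients.

**Proposition 5.** *For rational $0<\eta\le1/2$ and $G>0$, there is a polyhedron $\mathcal Q\subset\mathbb R^p\times\mathbb R$ of size $O(p\log(1/\eta))$ that contains $(\Delta,\|\Delta\|^2)$ whenever $\|\Delta\|^2\le2G$, and whose points $(\Delta,\tau)$ satisfy*

$$
0\le\tau\le8G,\qquad \|\Delta\|^2\le\tau+8\eta G .
$$

**Proof.** For $0<h\le1/2$, take $M$ with parameters $(1+h,1/h)$. Then

$$
\sqrt{uv}\le M(u,v)\le\sqrt{uv}+2h(u+v)\qquad(u,v\ge0).
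$$

The lower bound is the inequality of arithmetic and geometric means. The upper bound is immediate in the range of Proposition 3. If $v<h^2u$, use $M(u,v)\le M(u,h^2u)\le2hu$; the remaining case is symmetric.

Consequently, the system $|u_2|\le u_0$, $|u_1|\le M(u_0-u_2,u_0+u_2)$ is implied by $\|(u_1,u_2)\|\le u_0$, and it implies $\|(u_1,u_2)\|\le(1+4h)u_0$. Compose these systems on a binary tree with $2p$ leaves, using $h=\eta2^{-l-4}$ at height $l$. The result is a relaxation of $\|u\|\le u_0$, of size $O(p\log(1/\eta))$, that implies $\|u\|^2\le e^{\eta/2}u_0^2\le(1+\eta)u_0^2$.

Choose a power of two $\gamma$ with $2G\le\gamma^2\le8G$. Impose $0\le\tau\le\gamma^2$, and apply the relaxation to

$$
u=(2\Delta/\gamma,\ 1-\tau/\gamma^2,\ 0,\dots,0),\qquad u_0=1+\tau/\gamma^2.
$$

Here $\|u\|\le u_0$ is equivalent to $\|\Delta\|^2\le\tau$, and the relaxation implies $\|\Delta\|^2\le\tau+\eta\gamma^2$. $\square$

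We now describe the algorithm. It maintains an attainable vector $z$ and uses the parameter $\eta:=4^{-(t+t_0)}$, where the absolute constant $t_0\ge3$ is an integer fixed in the proof of Theorem 8. There are two operations, each consisting of one LP.

- **Coarse**$(z,q,K)$. With $T$ from Proposition 4 for $(q,K)$, solve
$$
\max\{T(a):\ y\in\mathcal Y,\ za\le y,\ a\in[1/K,K]^p\}.
$$
Return $\hat z:=z\hat a$, where $\hat a$ is optimal.

- **Fine**$(z,G)$. With $T$ from Proposition 4 for $(1+\eta^3,1/\eta)$ and $\mathcal Q$ from Proposition 5, solve
$$
\begin{aligned}
\max\quad&pT(a)+\sum_i\Delta_i-\tau/2\\
\text{s.t.}\quad&z_i\big(a_i+\Delta_i+\eta|a_i-1|\big)\le y_i&&\forall i,\\
&\eta\le a_i\le1/\eta,\qquad|\Delta_i|\le\eta&&\forall i,\\
&\sum_i|a_i-1|\le2G/\eta,\qquad(\Delta,\tau)\in\mathcal Q,\qquad y\in\mathcal Y.
\end{aligned}
$$
Return $\hat z:=z\hat a(\mathbf 1+\hat\Delta)$, where $(\hat y,\hat a,\hat\Delta,\hat\tau)$ is optimal.

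Both LPs are bounded and feasible (take $a=\mathbf 1$, $\Delta=0$, $\tau=0$). Both return attainable vectors. For Fine, this follows from

$$
a_i(1+\Delta_i)=a_i+\Delta_i+\Delta_i(a_i-1)\le a_i+\Delta_i+\eta|a_i-1|.
$$

Thus Fine splits the change in each payoff into two factors. The small changes $\Delta$ are priced jointly by a quadratic model. The large changes $a$ are priced by $T$.

After each operation, **Round** rounds every component down to $\lceil\log(1/\zeta)\rceil+1$ significant binary digits, where $\zeta:=\eta^6\epsilon/p$. This preserves attainability and multiplies $\rho$ by at most $1+\zeta$.

> **Algorithm 1.** Input: a PMP-A, a rational $\epsilon\in(0,1/2]$, and an integer $t\ge1$.
>
> 1. Compute $\sigma$ and $U$. Set $z\leftarrow\sigma\mathbf 1$ and $H\leftarrow\lceil\log R\rceil+1$.
> 2. While $H>1/\eta$: set $z\leftarrow\text{Round}(\text{Coarse}(z,2^{\lceil\eta H\rceil},2^H))$ and then $H\leftarrow2\lceil\eta H\rceil+3$.
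> 3. Set $z\leftarrow\text{Round}(\text{Coarse}(z,1+\eta^6,2^H/\eta^6))$ and $G\leftarrow\eta^5p$.
> 4. While $G>\epsilon$: set $z\leftarrow\text{Round}(\text{Fine}(z,G))$ and then $G\leftarrow\sqrt\eta\,G$.
> 5. Return the pair $(x,y)$ found by the last LP.

The next two propositions measure the progress made by one LP.

**Proposition 6.** *If $K\ge2$ and $\hat z=\mathrm{Coarse}(z,q,K)$, then*

$$
\rho(\hat z)\le\frac{q^2+\rho(z)/K}{1-1/K}.
$$

**Proof.** Let $r=y^*/z$ and $r^\circ=(1-1/K)r+\mathbf 1/K$. By convexity, $zr^\circ$ is attainable. Also $r_i^\circ\ge1/K$, and $\sum_ir_i^\circ\le p\rho(z)$ because $\rho(z)\ge1$.

Define $a_i^\sharp=r_i^\circ$ if $\hat a_i<K$, and $a_i^\sharp=\min\{r_i^\circ,K\}$ otherwise. A short step from $\hat a$ toward $a^\sharp$ is feasible, so the derivative of $T$ in this direction is nonpositive. Hence some $w$ attaining the minimum at $\hat a$ satisfies $\sum_iw_ia_i^\sharp\le\sum_iw_i\hat a_i$. By (1), $\sum_ia_i^\sharp/\hat a_i\le q^2p$.

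For every $i$ we have $r_i^\circ/\hat a_i\le a_i^\sharp/\hat a_i+r_i^\circ/K$. Therefore

$$
(1-1/K)\,p\rho(\hat z)\le\sum_i\frac{r_i^\circ}{\hat a_i}\le q^2p+\frac{p\rho(z)}K.\qquad\square
$$

**Proposition 7.** *There is an absolute constant $C_0$ such that, if $\eta\le1/16$ and $\Phi(z)\le G\le\eta^5p$, then $\hat z=\mathrm{Fine}(z,G)$ satisfies $\Phi(\hat z)\le C_0\eta G$.*

**Proof.**

**Part 1: a feasible direction.** Let $r=y^*/z$ and $r^\circ=(1-\eta)r+\eta\mathbf 1$. There is a point $y^\circ\in\mathcal Y$ with $y^\circ\ge zr^\circ$. Since $r_i^\circ$ lies between 1 and $r_i$, Proposition 1 gives $\sum_i\chi(r_i^\circ)\le G$.

Let $c_i^\circ$ be the point of $[1-\eta,1+\eta]$ nearest to $r_i^\circ$, and put $\Delta^\circ=c^\circ-\mathbf 1$ and $a^\circ=r^\circ/c^\circ$. Checking the cases in which $r_i^\circ$ is below, inside and above that interval gives

$$
a_i^\circ+\Delta_i^\circ+\eta|a_i^\circ-1|=r_i^\circ .
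$$

Both $a_i^\circ$ and $c_i^\circ$ lie between 1 and $r_i^\circ$. In particular, $a_i^\circ\ge\eta$ and $(\Delta_i^\circ)^2=c_i^\circ\chi(c_i^\circ)\le2\chi(r_i^\circ)$. If $a_i^\circ\ne1$, then $|r_i^\circ-1|/r_i^\circ\ge\eta/2$, so $|a_i^\circ-1|\le|r_i^\circ-1|\le2\chi(r_i^\circ)/\eta$. Hence

$$
\|\Delta^\circ\|^2\le2G,\qquad\sum_i|a_i^\circ-1|\le2G/\eta .
$$

Let $J=\{i:\hat a_i=1/\eta<a_i^\circ\}$. Put $a_i^\sharp=1/\eta$ for $i\in J$, and $a_i^\sharp=a_i^\circ$ otherwise. Since $\chi(u)\ge u/4$ for $u\ge2$,

$$
\sum_{i\in J}\eta a_i^\circ\le4\eta G. \tag{2}
$$

The function $u\mapsto u+\eta|u-1|$ is increasing. Thus $(y^\circ,a^\sharp,\Delta^\circ,\|\Delta^\circ\|^2)$ satisfies every constraint of Fine, except possibly bounds $a_i\le1/\eta$ that are slack at $\hat a$. A short step from the optimum toward this point is feasible. So some $w$ attaining the minimum at $\hat a$ satisfies

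$$
\sum_iw_i(a_i^\sharp-\hat a_i)+\Big(\sum_i\Delta_i^\circ-\frac{\|\Delta^\circ\|^2}2\Big)-\Big(\sum_i\hat\Delta_i-\frac{\hat\tau}2\Big)\le0. \tag{3}
$$

**Part 2: a bound on $\Gamma(\hat z)$.** Put $\alpha=a^\sharp/\hat a$ and $\hat c=\mathbf 1+\hat\Delta$. Since $|\ln\hat a_i|\le|\hat a_i-1|/\eta$,

$$
\Big|\frac1p\sum_i\ln\hat a_i\Big|\le\frac{2G}{\eta^2p}\le2\eta^3 .
$$

By (1), $|w_i\hat a_i-1|=O(\eta^3)$. Moreover, $\sum_i|\alpha_i-1|\le4G/\eta^2$. The first sum in (3) therefore differs from $\sum_i(\alpha_i-1)$ by $O(\eta G)$.

For $|u|\le\eta$ we have $|\ln(1+u)-u+u^2/2|\le\eta u^2$. Proposition 5 gives $\hat\tau\ge\|\hat\Delta\|^2-8\eta G$ and $\|\hat\Delta\|^2\le16G$. Thus (3) yields

$$
\sum_i(\alpha_i-1)+\sum_i\ln(c_i^\circ/\hat c_i)\le O(\eta G). \tag{4}
$$

Let $\hat r=y^*/\hat z$. Its components factor as

$$
\hat r_i=\frac{r_i}{r_i^\circ}\cdot\frac{a_i^\circ}{a_i^\sharp}\cdot\alpha_i\cdot\frac{c_i^\circ}{\hat c_i}. \tag{5}
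$$

Concavity gives $\ln r_i^\circ\ge(1-\eta)\ln r_i$, so $\sum_i\ln(r_i/r_i^\circ)\le\eta\Gamma(z)\le\eta G$. By (2), $\sum_i\ln(a_i^\circ/a_i^\sharp)\le4\eta G$. Take logarithms in (5), sum over $i$, and use (4) with $\ln\alpha_i=\alpha_i-1-\omega(\alpha_i)$. This gives

$$
\Gamma(\hat z)+\sum_i\omega(\alpha_i)\le O(\eta G). \tag{6}
$$

Both terms on the left are nonnegative.

**Part 3: a bound on $\Phi(\hat z)$.** By Proposition 1 and (6), it remains to bound $\sum_i\omega(\hat r_i)$. From (5),

$$
\hat r_i\le\frac{1+\eta}{(1-\eta)^2}\cdot\frac{a_i^\circ}{\hat a_i}\le\frac{2a_i^\circ}{\hat a_i}.
$$

We split the indices into three groups.

- If $\hat r_i\le4$, then $\omega(\hat r_i)=O(\omega(1/\hat r_i))$, because $\omega(u)/\omega(1/u)$ is bounded on $(0,4]\setminus\{1\}$. By Proposition 1, these indices contribute $O(\Gamma(\hat z))$.
- If $\hat r_i>4$ and $i\notin J$, then $\alpha_i\ge\hat r_i/2>2$. Hence $\omega(\hat r_i)\le2\alpha_i=O(\omega(\alpha_i))$.
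- If $\hat r_i>4$ and $i\in J$, then $\omega(\hat r_i)\le2\eta a_i^\circ$.

By (2) and (6), each group contributes $O(\eta G)$. $\square$

**Theorem 8.** *For every PMP-A, rational $\epsilon\in(0,1/2]$ and integer $t\ge1$, Algorithm 1 returns a feasible solution with an $\epsilon$-optimal point after solving*

$$
O\Big(1+\frac{\log(p/\epsilon)+\log\log2R}{t}\Big)
$$

*LPs. Each LP consists of the original constraints and $O(pt)$ further variables, constraints and nonzeros. The running time is polynomial in $t$ and the encoding lengths of the instance and of $\epsilon$.*

**Proof.** Choose $t_0$ so that $2^{-t_0}\le1/(C_0+1)$. Since $t_0\ge3$, also $\sqrt\eta\le1/7$.

After Step 1, $\rho(z)\le R\le2^H$. In Step 2, with $q=2^{\lceil\eta H\rceil}$, Proposition 6 gives a new value $\rho\le2(q^2+1)(1+\zeta)\le8q^2$. So the bound $\rho(z)\le2^H$ is preserved. The new value of $H$ is at most $2\eta H+5\le7\eta H\le\sqrt\eta H\le2^{-t}H$. Step 2 therefore solves $O(1+(\log\log2R)/t)$ LPs.

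After Step 3, Proposition 6 gives

$$
\rho(z)\le(1+\eta^6)\frac{(1+\eta^6)^2+\eta^6}{1-\eta^6}\le1+\eta^5,
$$

that is, $\Phi(z)\le G$. In Step 4, Proposition 7 and $G>\epsilon$ show that the new value of $\Phi$ is at most

$$
C_0\eta G+2p\zeta\le(C_0+1)\eta G\le\sqrt\eta\,G .
$$

So $\Phi(z)\le G$ is preserved, and Step 4 solves $O(1+\log(p/\epsilon)/t)$ LPs. At the end $\Gamma(z)\le\epsilon$. The returned point satisfies $y\ge z$, hence $\prod_iy_i\ge e^{-\epsilon}\prod_iy_i^*$, and it is $\epsilon$-optimal.

Every use of Proposition 4 has $\ln K/\ln q\le\eta^{-O(1)}$. In Step 3 this holds because $H\le1/\eta$. The added size is thus $O(p\log(1/\eta))=O(pt)$.

Finally, $H$ never increases, so all parameters have polynomial encoding length. The same is true of the $q_l$, found by approximate repeated square roots, and of the rounded $\lambda_j$. The optimality condition gives $y_i^*\ge\sigma/p$, so $\sigma/(p^2\rho(z))\le z_i\le U$ throughout. The rounded vectors $z$ therefore have polynomial encoding length, and so does every LP. $\square$

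**Corollary 9.** *An $\epsilon$-optimal point can be found with $O(\log(p/\epsilon)+\log\log2R)$ LPs of added size $O(p)$. It can also be found with $O(1)$ LPs of added size $O(p\log(p/\epsilon)+p\log\log2R)$.*

**Corollary 10.** *If the ideal point $z^u$ is known, then $O(1+\log(p/\epsilon)/t)$ LPs of added size $O(pt)$ suffice, whatever the value of $R$. The ideal point can always be computed with $p$ further LPs.*

**Proof.** The average of the $p$ points maximizing the individual payoffs dominates $z^u/p$. So $z^u/p$ is attainable, and $\rho(z^u/p)\le p$. Start from this vector with $H=\lceil\log p\rceil+1$. $\square$

Two comments close this section.

- Suppose, as in [4], that $y^*$ is rational, and let $Q$ be a known bound on its denominators. If $\epsilon<(8UQ^2)^{-2}$, Corollary 2 gives $|y_i-y_i^*|<1/(2Q^2)$. Continued fractions then recover $y^*$ exactly.
- Theorem 8 is a worst-case statement about the number and size of LPs. We have not optimized its constants, and we make no claim about speed in practice.

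## 4 Lower Bounds

An algorithm that reads the constraints directly needs no LP solver, so a lower bound must restrict access to $\mathcal Y$.

A *payoff-space algorithm of width $s$* knows $p$ and $\epsilon$ and learns about $\mathcal Y$ only through queries

$$
\max\{f(y,v):\ y\in\mathcal Y,\ (y,v)\in\Pi\}.
$$

Here $f$ is linear, $v$ is a vector of any number of auxiliary variables, and $\Pi$ is given by at most $s$ inequalities and any number of equations. Computation between queries is free. We may assume that $f$ is bounded above on $\Pi$ for each fixed $y$, since otherwise the query only tests feasibility and $f$ can be replaced by 0.

The solver returns an optimal solution $(\hat y,\hat v)$ and a dual *certificate*. This is an inequality $\langle w,y\rangle\le\langle w,\hat y\rangle$, valid for $\mathcal Y$, such that $(\hat y,\hat v)$ maximizes $f-\langle w,y\rangle$ over $\Pi$. For an infeasible query, the certificate is an inequality valid for $\mathcal Y$ and violated throughout $\Pi$. The algorithm must output an $\epsilon$-optimal point whichever correct answers it receives.

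The algorithm of [4] is a payoff-space algorithm. Algorithm 1 is one of width $O(pt)$, and it does not use the certificates. In this section $p$ need not be a power of two.

### 4.1 Linear Programs of Arbitrary Width

Let $p\ge4$ and $\nu=\lfloor p/2\rfloor$. A subset of $\mathbb Z^\nu$ of diameter at most $900\sqrt p$ has at most $C_1^p$ elements, for an absolute constant $C_1$. Indeed, the unit cubes centered at its points fit in a ball of radius $901\sqrt p$, and $p\le3\nu$.

Let $N\ge100$ be the least integer with

$$
N^{\nu-1}\ge10\cdot2^{s+p}\sqrt p\,C_1^p, \tag{7}
$$

and let $L=\lfloor\log(p/\epsilon)/(4\log N)\rfloor$. Since $\nu-1\ge p/5$, we have $\log N=O(1+s/p)$. Assume for now that $L\ge1$. Put $\sigma_j=N^{-2j}$ for $0\le j<L$, and $\sigma_L=0$.

We define a random instance. Draw $k^1,\dots,k^L$ independently and uniformly from $\{1,\dots,N\}^\nu$, and set

$$
\xi^0=\mathbf 1,\qquad\xi^j=\xi^{j-1}+\frac{\sigma_{j-1}}{100N}k^j,\qquad
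c^j=(\xi_1^j,1/\xi_1^j,\dots,\xi_\nu^j,1/\xi_\nu^j).
$$

If $p$ is odd, append a component 1 to $c^j$. All $\xi^j$ lie in $[1,1.02]^\nu$. For $j<l$,

$$
\begin{gathered}
\|c^l-c^j\|_\infty=\|1/c^l-1/c^j\|_\infty\le\frac{\sigma_j}{50},\\
\sum_i\frac{c_i^l}{c_i^j}-p=\sum_i\frac{c_i^j}{c_i^l}-p\le\|\xi^l-\xi^j\|^2\le\frac{p\sigma_j^2}{2500}.
\end{gathered}\tag{8}
$$

Define

$$
g_j(y):=\sum_i\frac{y_i}{c_i^j}-p+\sigma_j\|y-c^j\|_1-p\sigma_j^2,\qquad
\mathcal Y_j:=\{y\ge0:\ g_0(y),\dots,g_j(y)\le0\}.
$$

The instance is $\mathcal Y:=\mathcal Y_L$. It is a rational PMP-A with $O(pL)$ variables and constraints.

**Proposition 11.** *Let $0\le j<l\le L$.*

*(a) If $g_l(y)\le0$ and $\|y-c^l\|_1\le2p\sigma_l$, then $g_j(y)<0$.*

*(b) If $g_j(y)\le0$ and $\|y-c^j\|_1\ge2p\sigma_j$, then $g_l(y)<0$.*

**Proof.** We use (8) and $\sigma_l\le\sigma_j/100$. For (a), let $u=\|y-c^l\|_1\le p\sigma_j/50$. Then

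$$
g_j(y)-g_l(y)\le\frac{\sigma_ju}{50}+\frac{p\sigma_j^2}{2500}+\sigma_j\Big(u+\frac{p\sigma_j}{50}\Big)-p\sigma_j^2+p\sigma_l^2<0 .
$$

For (b), let $u=\|y-c^j\|_1\ge2p\sigma_j$. Then

$$
g_l(y)-g_j(y)\le\frac{\sigma_ju}{50}+\frac{p\sigma_j^2}{2500}+\frac{\sigma_j}{100}\Big(u+\frac{p\sigma_j}{50}\Big)-\sigma_ju+p\sigma_j^2<0.\qquad\square
$$

By (a), $c^L\in\mathcal Y$. The constraint $g_L\le0$ and the inequality of arithmetic and geometric means then give $y^*=c^L$. They also give $R\le1.02^2<2$.

Consider a query and a level $1\le j<L$, and solve the query with $\mathcal Y_j$ in place of $\mathcal Y$. If it is feasible, choose, by a fixed rule, an optimal solution $(\hat y,\hat v)$ with the smallest value of $g_j$.

Call the level *good* for the query if this LP is infeasible or $\|\hat y-c^j\|_1\ge2p\sigma_j$. By (b) and $\mathcal Y\subseteq\mathcal Y_j$, the answer and certificate at a good level are also correct for $\mathcal Y$. They do not depend on $k^{j+1},\dots,k^L$.

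**Proposition 12.** *Fix a query of width $s$, a level $1\le j<L$, and $k^1,\dots,k^{j-1}$. Then level $j$ is good with probability at least $1/2$ over $k^j$.*

**Proof.** Append the inequalities $y\ge0$ to $\Pi$. The resulting polyhedron has at most $2^{s+p}$ nonempty faces. Fix one face, and consider the values of $k^j$ for which the level is not good and $(\hat y,\hat v)$ lies in the relative interior of this face.

Let $V\subseteq\mathbb R^p$ be the projection of the direction space of the face. Let $V_0\subseteq V$ be the projection of those directions along which $f$ is constant. Then $V=V_0+\mathbb Re$, where $e\perp V_0$ is a unit vector or zero.

For such a value of $k^j$, Proposition 11(a) shows that $g_0,\dots,g_{j-1}$ are negative near $\hat y$. A nearby point of $\hat y+V_0$ with a smaller value of $g_j$ would thus give another optimal solution, contrary to the choice of $\hat y$. So $\hat y$ minimizes the convex function $g_j$ on $\hat y+V_0$, and some subgradient $w$ of $g_j$ at $\hat y$ is orthogonal to $V_0$. Dropping the superscript $j$, we have

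$$
\|\hat y-c\|_1\le2p\sigma_j,\qquad\|w-1/c\|_\infty\le\sigma_j. \tag{9}
$$

Put $h=\sigma_{j-1}/N$, so that $\sigma_j\le h$ and $\sigma_j\sigma_{j-1}=h^2$. Take two such values $k,k'$, and mark the objects belonging to $k'$ by primes. Then $\|c-c'\|_\infty\le\sigma_{j-1}/100$ and $\|w-w'\|_\infty\le\sigma_{j-1}$. Hence all the numbers $\langle e,w\rangle$ are covered by at most $2\sqrt pN$ intervals of length $h$.

Suppose that $k$ and $k'$ fall in the same interval. Since $\hat y-\hat y'\in V$ and $w-w'\perp V_0$,

$$
|\langle\hat y-\hat y',w-w'\rangle|=|\langle\hat y-\hat y',e\rangle\langle e,w-w'\rangle|\le2h\|\xi-\xi'\|+4ph^2 .
$$

By (9), this inner product differs from $\langle c-c',1/c-1/c'\rangle$ by at most

$$
4p\sigma_j\|w-w'\|_\infty+2\sigma_j\|c-c'\|_1\le5ph^2.
$$

On the other hand,

$$
\langle c-c',1/c-1/c'\rangle=-2\sum_i\frac{(\xi_i-\xi_i')^2}{\xi_i\xi_i'}\le-\|\xi-\xi'\|^2 .
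$$

Therefore $\|\xi-\xi'\|^2\le2h\|\xi-\xi'\|+9ph^2$. This gives $\|\xi-\xi'\|\le4h\sqrt p$, that is, $\|k-k'\|\le400\sqrt p$.

Each face and interval thus accounts for at most $C_1^p$ values. In total, at most $2^{s+p}\cdot2\sqrt pN\cdot C_1^p$ values are not good. By (7), this is less than $N^\nu/2$. $\square$

**Theorem 13.** *Let $p\ge4$, $s\ge0$ and $0<\epsilon\le1/2$. Suppose a randomized payoff-space algorithm of width $s$ finds an $\epsilon$-optimal point with probability at least $2/3$ on every PMP-A with $R\le2$. Then in the worst case it solves*

$$
\Omega\Big(1+\frac{p\log(p/\epsilon)}{s+p}\Big)
$$

*LPs.*

**Proof.** At least one query is needed, as the instances $\{\mathbf 1\}$ and $\{2\cdot\mathbf 1\}$ show. It therefore suffices to prove that, for $L\ge1$, an algorithm making at most $L/20$ queries succeeds on the random instance with probability at most $1/5$.

The solver keeps a counter, initially 0. On each query it increases the counter, by at least one, until the counter reaches a good level or $L$. It answers using that level. Once the counter equals $L$, it stays there.

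The past of the computation depends only on the algorithm's random choices and on the $k^j$ up to the counter. By Proposition 12, each query therefore increases the counter by at most 2 in expectation. By Markov's inequality, the counter reaches $L$ with probability at most $1/10$.

The event that it does not reach $L$, and the output $y$ on this event, are determined without $k^L$. If $y$ is $\epsilon$-optimal, Corollary 2 gives $\|y-c^L\|^2\le17\epsilon$. So any two values of $\xi^L$ for which $y$ is $\epsilon$-optimal are within $9\sqrt\epsilon$ of each other.

The choice of $L$ gives $\sigma_{L-1}/N\ge\sqrt{\epsilon/p}$. Hence the corresponding values of $k^L$ are within $900\sqrt p$ of each other. Their total probability is at most $C_1^p/N^\nu\le1/10$. $\square$

**Corollary 14.** *There is an absolute constant $C$ with the following property. Let $p\ge4$, $s\ge Cp$ and $0<\epsilon\le1/2$. On the PMP-As with $R\le2^{p/\epsilon}$, the best possible worst-case number of LPs for a payoff-space algorithm of width $s$, deterministic or randomized, is*

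$$
\Theta\Big(1+\frac ps\log\frac p\epsilon\Big).
$$

**Proof.** Combine Theorem 13 with Theorem 8 for $t=\lfloor s/(Cp)\rfloor$. $\square$

### 4.2 Linear Programs of Width Less Than $p$

We now show that a logarithmic number of LPs is out of reach for deterministic algorithms of small width. For $0<\beta\le1/2$, let

$$
B(\beta):=\Big\{\mathbf 1+u:\ \|u\|_\infty\le\beta,\ \Big|\sum_iu_i\Big|\le\beta^2\Big\}.
$$

An adversary maintains a finite set $P$ and a polytope $Z\supseteq P$, such that its answers are correct for every polytope $\mathcal Y$ with $P\subseteq\mathcal Y\subseteq Z$. It has *margin $\beta$* at a point $c>0$ if

$$
cB(\beta)\subseteq Z,\qquad\langle w/c,y\rangle\le p\quad\text{for all }w\in B(\beta),\ y\in P .
$$

Initially $P=\{\frac12\mathbf 1\}$ and $Z=[0,2]^p$, which gives margin $1/2$ at $\mathbf 1$. For rational queries, all choices below can be made rational.

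**Proposition 15.** *Let $s<p$. An adversary with margin $\beta$ can answer up to $\lfloor(p-s-1)/4\rfloor$ adaptive queries of width $s$ and retain margin $\beta':=\beta/(2048p^4)$ at some point.*

**Proof.** Call these queries a *round*. By rescaling the coordinates, assume that the initial margin is at $\mathbf 1$. Put $r=\beta/(64p^2)$ and $\delta=r/(8p)$, so that $\beta'=\delta/(4p)$. For $c,w\in B(r)$,

$$
\langle w,c\rangle\le p+2pr^2=p+\beta\delta/4. \tag{10}
$$

At query $j$, the adversary chooses a vector $e_j$ with $1\le\|e_j\|\le2$, orthogonal to $\mathbf 1,e_1,\dots,e_{j-1}$. Let

$$
\begin{aligned}
\mathcal C_j&:=\{c\in B(r):\langle e_i,c\rangle\ge\delta\ \ \forall i\le j\},\\
\mathcal W_j&:=\{w\in B(r):\langle e_i,w\rangle\le-\delta\ \ \forall i\le j\}.
\end{aligned}
$$

**Part 1: these sets leave room for the new margin.** Let $u=2\delta\sum_{i\le j}e_i/\|e_i\|^2$ and $\bar c=\mathbf 1+u$, so that $\|u\|\le2\delta\sqrt p$. If $\mathbf 1+u'\in B(\beta')$, then $\|u'\|\le\delta/4$.

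The vectors $(\mathbf 1+u')\bar c$ and $(\mathbf 1+u')/\bar c$ have the form $\mathbf 1\pm u+u'+u''$, with $u''=uu'$ and $u''=(u^2-uu')/\bar c$ respectively. In both cases $\|u''\|_1\le12p\delta^2\le\delta/4$.

Their components differ from 1 by at most $2\delta\sqrt p+\delta/2\le r$. Their sums differ from $p$ by at most $\beta'^2+12p\delta^2\le r^2$. Their inner products with each $e_i$ are within $\delta$ of $\pm2\delta$. Hence

$$
\bar cB(\beta')\subseteq\mathcal C_j,\qquad B(\beta')/\bar c\subseteq\mathcal W_j .
$$

In particular, both sets are nonempty. It suffices to maintain, after query $j$,

$$
P\cup\mathcal C_j\subseteq Z,\qquad\langle w,y\rangle\le p\quad\text{for all }w\in\mathcal W_j,\ y\in P. \tag{11}
$$

This holds for $j=0$.

**Part 2: answering query $j$.** Each answer will add at most one point to $P$ and one inequality to $Z$. We may assume that $\Pi$ is nonempty.

Let $\mathcal A\subseteq\mathbb R^p$ be the projection of the solution set of the equations of $\Pi$. Let $S$ be the projection of the space of directions that preserve the equations, the left-hand sides of all inequalities, and $f$. Then $\dim S\ge\dim\mathcal A-s-1$.

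*Case 1: $\dim S\ge2j$.* Choose $e_j\in S$, orthogonal also to the normals of the inequalities added earlier in this round. There are at most $2j-1$ orthogonality conditions, so this is possible.

Solve the query over $\operatorname{conv}(P\cup\mathcal C_j)$ and add its certificate to $Z$. If the query is infeasible, report this. Otherwise write $\hat y=(1-\theta)y'+\theta c'$ with $y'\in\operatorname{conv}P$, $c'\in\mathcal C_j$ and $\theta\in[0,1]$. Add $c'':=c'+\beta e_j/4$ to $P$, and report $\hat y+\theta\beta e_j/4\in\operatorname{conv}P$.

Since $e_j\in S$, the reported point extends to a point of $\Pi$ with the same objective value. The normal of the certificate is orthogonal to $S$, so the certificate applies to the reported point.

The point $c''$ lies in $B(\beta)$, so it satisfies all inequalities from before this round. It satisfies those of this round because $c'$ does and their normals are orthogonal to $e_j$. By (10), $\langle w,c''\rangle\le p$ for $w\in\mathcal W_j$. Thus (11) holds.

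*Case 2: $\dim S<2j$.* Now $\dim\mathcal A\le2j+s$. Choose $e_j$ orthogonal also to all points of $\mathcal A$ and to the points added earlier in this round. There are at most $4j+s<p$ independent conditions, so this is possible.

Solve the query over $\{y\in Z:\langle w,y\rangle\le p\ \forall w\in\mathcal W_j\}$. By LP duality, or Farkas' lemma in the infeasible case, the outcome is unchanged if $\mathcal W_j$ is replaced by a suitable single vector $w'\in\mathcal W_j$.

Put $w'':=w'-\beta e_j/4\in B(\beta)$, and add $\langle w'',y\rangle\le p$ to $Z$. On $\mathcal A$ this inequality coincides with $\langle w',y\rangle\le p$. The outcome is therefore also correct over the new $Z$. Report it with a certificate for the new $Z$, and add $\hat y$ to $P$ if the query is feasible.

Points from before this round satisfy the new inequality because $w''\in B(\beta)$. Points of this round satisfy it because they are orthogonal to $e_j$ and satisfy $\langle w',y\rangle\le p$. Points of $\mathcal C_j$ satisfy it by (10). Finally, $\hat y$ satisfies the inequalities of $\mathcal W_j$ by construction. Thus (11) holds. $\square$

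**Theorem 16.** *Let $s<p$ and $0<\epsilon\le1/8$. A deterministic payoff-space algorithm of width $s$ that finds an $\epsilon$-optimal point of every PMP-A with $R\le4$ solves, in the worst case, more than*

$$
\Big\lfloor\frac{p-s-1}4\Big\rfloor\cdot\Big\lfloor\frac{\log(1/(8\epsilon))}{2\log(2048p^4)}\Big\rfloor
$$

*LPs.*

**Proof.** By Proposition 15, the adversary can answer this many queries and retain a margin $\beta$ with $\epsilon\le\beta^2/2$, at some point $c$. Its answers are correct for both

$$
\operatorname{conv}(P\cup\{c\})\qquad\text{and}\qquad\operatorname{conv}\big(P\cup\{(1+\beta^2/p)c\}\big).
$$

Both polytopes contain $\frac12\mathbf 1$ and lie in $[0,2]^p$, so they define PMP-As with $R\le4$.

The first satisfies $\sum_iy_i/c_i\le p$, so its optimal value is $\prod_ic_i$. The second has optimal value at least $(1+\beta^2)\prod_ic_i$. Since $(1-\epsilon)(1+\beta^2)>1$, no point is both feasible for the first and $\epsilon$-optimal for the second. $\square$

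**Corollary 17.** *If $p\ge10$, $s\le p/2$ and $\epsilon\le p^{-16}$, every deterministic payoff-space algorithm of width $s$ needs $\Omega(p\log(1/\epsilon)/\log p)$ LPs in the worst case, even on instances with $R\le4$.*

## 5 Conclusion

A PMP-A can be solved to relative gap $\epsilon$ with $O(\log(p/\epsilon)+\log\log2R)$ LPs of linear size. For payoff-space algorithms of width $s\ge Cp$, with $p\ge4$ and $R\le2^{p/\epsilon}$, we determined the optimal number of LPs up to a constant factor.

The width has a threshold at order $p$. For $p\ge10$, $\epsilon=p^{-16}$ and $R\le4$, deterministic algorithms need $\Omega(p)$ LPs at width $p/2$, but only $\Theta(\log p)$ at width $Cp$. It remains open where exactly this threshold lies, whether Theorem 16 extends to randomized algorithms, and what the optimal dependence on $R$ is when $R>2^{p/\epsilon}$.
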